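# Limits on Polynomial Savings for Learning Depth-3 Circuits with Low-Load Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Fatehpuria, Patel and Servedio recently showed that Perceptron, run over suitable subcube indicators, learns depth-three circuits of size $n^\gamma$ in time $2^{n-\Omega(n/\gamma)}$. We prove that the savings $n/\gamma$ is optimal for a family of methods that includes theirs.

The *load* of a margin-one separator $w$ over features $\Phi$ is $\max_x\sum_j|w_j\Phi_j(x)|$. Their separators have load $\exp(O(n^{0.9}\log n))$. Fix $\varepsilon>0$, let $\gamma$ be large in terms of $\varepsilon$, and allow load up to $2^{n^{1-\varepsilon}}$. We show that the Perceptron mistake bound is then at least $2^{n-O_\varepsilon(n/\gamma)}$ over subcube or affine features, and at least $2^{n-O_\varepsilon(n\log\gamma/\gamma)}$ over arbitrary features. At depth four it is $2^{n-o(n)}$, so such separators give no polynomial savings.

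For unrestricted load we prove a gap theorem. Either bounds of the same form hold for arbitrary features at infinitely many $n$, or polynomial-size depth-three circuits can be learned in time $O(2^{\delta n})$ for every $\delta>0$.

## 1 Introduction

Many of the fastest distribution-free learning algorithms follow one recipe: map examples into a feature space where every target becomes a halfspace, then learn the halfspace. The limits of this recipe for constant-depth circuits have been studied at length. Polynomial-size DNFs require dimension $\exp(\Omega(n^{1/3}))$ [RS10], and polynomial-size circuits of depth $O(1/\varepsilon)$ require dimension $\exp(\Omega(n^{1-\varepsilon}))$ [SW19]. Constant-width CNFs can have approximate degree $\Omega(n^{1-\varepsilon})$ [She22].

These results say nothing about learning with *savings* [ST17], where one seeks running time $2^{n-\sigma}$ with $\sigma$ as large as possible. Chen, Fatehpuria, Patel and Servedio [CFPS26] achieved $\sigma=\Omega(n/\gamma)$ for depth-three circuits of size $n^\gamma$. Must the savings decay like $1/\gamma$? Does a polynomial savings survive at depth four? A lower bound that addresses either question needs an exponent close to $n$ itself.

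**Prior work: The approach of [CFPS26].** Let $\mathcal C_{d,\gamma}$ be the class of functions on $\{0,1\}^n$ computed by depth-$d$ AND/OR circuits with at most $n^\gamma$ gates. A *representation* of a class consists of a feature map $\Phi:\{0,1\}^n\to\mathbb R^{\mathcal F}$, with $\mathcal F$ finite, and a vector $w^F$ for each target $F$, such that
$$(-1)^{F(x)+1}\,w^F\cdot\Phi(x)\ge1\quad\text{for all }x.$$
Its *Perceptron bound*, *sparsity* and *load* are
$$M=\max_x\|\Phi(x)\|^2\cdot\max_F\|w^F\|^2,\qquad S=\max_F|\{j:w_j^F\ne0\}|,\qquad W=\max_{F,x}\sum_j|w^F_j\Phi_j(x)|.$$

Perceptron makes at most $M$ mistakes [Nov62]. The load bounds the cancellation in a single prediction. For example, a majority vote of $W$ lookup tables has load at most $W$, however large the tables are.

Call a representation *flat* if each $|\Phi_j|$ is a multiple of the indicator of an affine subspace of $\mathbb F_2^n$. This covers conjunctions, memorized points, and all $\pm1$-valued functions restricted to a subcube.

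The algorithm of [CFPS26] picks a random set of live variables, approximates each CNF on each resulting subcube, and adds up the approximators. Taken over all subcubes together, the separators of [CFPS26, Sections 6.2–6.5] are flat and satisfy
$$M\le2^{n-\Omega(n/\gamma)},\qquad W\le\exp(O_\gamma(n^{0.9}\log n)).\tag{1}$$
The load estimate follows from their bound on the sum of the sup norms of the approximator's terms. Each target is served by most live sets, and there are $2^{\mathrm{poly}(n)}$ targets. Concatenating the features of $\mathrm{poly}(n)$ live sets therefore gives one representation of $\mathcal C_{3,\gamma}$ satisfying (1).

### 1.1 Our main result: A matching lower bound for low-load separators

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $d\ge3$ there is a constant $C$ such that the following holds for every constant $\gamma\ge C$ and all sufficiently large $n$. Consider a representation of $\mathcal C_{d,\gamma}$ with load at most $2^{n^{1-\varepsilon}}$, and put*
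$$\beta=\frac1{\gamma^{d-2}(\log n)^{d-3}},\qquad \sigma=\begin{cases}C\beta n&\text{if the representation is flat,}\\ C\beta\log(1/\beta)\,n&\text{otherwise.}\end{cases}$$
*Then $M\ge2^{n-\sigma}$. If there are at most $4^n$ features, then also $S\ge2^{n-\sigma}$.*

In particular, the number of features is always at least $2^{n-\sigma}$. For $d=4$, no choice of features gives savings beyond $O(n\log\log n/\log n)$ at this load.

**Corollary 2.** *Fix $\varepsilon\in(0,0.1)$, and let $\gamma$ and then $n$ be sufficiently large.*

1. *The least Perceptron bound of a flat representation of $\mathcal C_{3,\gamma}$ with load at most $2^{n^{1-\varepsilon}}$ is $2^{n-\Theta_\varepsilon(n/\gamma)}$.*
2. *For some $F\in\mathcal C_{3,\gamma}$, every strict majority vote of at most $2^{n^{1-\varepsilon}}$ decision trees that computes $F$ has at least $2^{n-O_\varepsilon(n/\gamma)}$ leaves in total.*
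3. *Suppose Alice holds $x$ and Bob holds $F\in\mathcal C_{d,\gamma}$. Computing $F(x)$ with probability $\frac12+2^{-n^{1-\varepsilon}}$, using public coins, requires $n-O_\varepsilon(n\log\gamma/\gamma)$ bits of communication for $d=3$, and $n-o(n)$ bits for $d=4$.*

Our second theorem has no load restriction. It shows that a modest improvement of the Perceptron bound would already yield a subexponential-time algorithm.

**Theorem 3.** *At least one of the following holds.*

* **(A)** *For all constants $\gamma\geq 1$ and $\delta>0$, the class $\mathcal C_{3,\gamma}$ is learnable in the online mistake-bound model in time $O(2^{\delta n})$.*
* **(B)** *There is a constant $C$ with the following property for every $\gamma\ge C$. For infinitely many $n$, every representation of $\mathcal C_{3,\gamma}$ has $M\ge2^{n-Cn\log\gamma/\gamma}$. For infinitely many $n$, every representation of $\mathcal C_{4,\gamma}$ has $M\ge2^{n-Cn\log\log n/\log n}$.*

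**Remark.** These are lower bounds on representations, not on all learning algorithms. We leave a factor $\log\gamma$ open for features that are not flat.

We also do not remove the load restriction unconditionally. If polynomial-size CNFs have approximators of degree $o(n)$ and inverse-polynomial error, then low-degree parities give $M=2^{o(n)}$. Proving (B) would therefore give a linear lower bound on the degree of such approximators. To our knowledge, the best published bound is that of [She22].

**The central tool: A lifting argument with exponent close to $n$.** A low-load representation is a signed sum of rank-one matrices whose absolute values have a small sum. The closest earlier work is the approximation of rectangles by juntas in [GLMWZ16, KMR17], from which we borrow the decomposition into dense pieces and the use of decaying coefficients. Those theorems place gadgets on disjoint blocks of variables and lose a constant factor in the exponent. Such a loss would erase our result. We instead place many overlapping random tests on the same $n$ variables, and we require only that a feature's mass not be concentrated on nearby points.

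The bounds of [RS10, SW19] are incomparable to Theorem 1. They allow any load, but they are $2^{o(n)}$.

## 2 Technical Overview

### 2.1 Indistinguishable distributions for depth three

We need a depth-three circuit $g$ on $m$ bits, with constant bottom fan-in, that separates two distributions whose moments agree below degree $m^{1-\varepsilon}$. The depth-three bound recorded in [SW19] is $\widetilde\Omega(\sqrt m)$, which is too weak to cover the load in (1). Section 4 proves what we need.

The proof follows the scheme of composition followed by input compression [BT17, SW19]. To keep the depth at three, we use a Minsky–Papert gadget [MP69] with a gap: either all of its ORs are on, or only a polynomially small fraction are. A constant number of well-chosen ORs then decodes every gadget at once, and the top AND gate ranges over the choices.

### 2.2 The warmup: A gap theorem

Suppose some small depth-three circuit has linear threshold degree. Substituting sparse random parities for its inputs raises the Perceptron bound to nearly $2^n$, by a second-moment calculation in the spirit of the pattern matrix method [She11]. If no such circuit exists, then polynomial threshold functions of degree $o(n)$ suffice for learning. This gives Theorem 3.

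### 2.3 The full result

The circuit $g$ has sublinear degree, so the warmup calculation does not apply to it. Instead we take $m\approx n^{1-\varepsilon/3}$ and replace each input of $g$ by an OR of $n^2$ random tests, each of which rarely fires. We simulate an input $y$ by planting one firing test for every $i$ with $y_i=1$.

Each piece of a cheap representation knows only $O(n)$ of the tests. Its correlation with the other tests decays geometrically, because a test behaves almost independently on distant inputs. So a piece can depend substantially on many coordinates of $y$ only when many planted tests are among those it knows.

The load controls this event. Doubling the planting rate multiplies the contribution of $j$ known, planted tests by $2^j$, yet the total must stay below $W$. Thus the average prediction is close to a polynomial in $y$ of degree $O(\log W)$, which contradicts the choice of $g$. Comparing with inputs that have twice as many witnesses is an idea from the study of disjointness [Kla10].

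## 3 Preliminaries

### 3.1 Notation and probes

Logarithms are base two, $H$ is binary entropy, and $\Delta(x,x')$ is relative Hamming distance. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are expectation norms under the uniform distribution. For vectors, $\|\cdot\|$ is the Euclidean norm.

A *probe of length $b$* is a random linear form $\pi(x)=\xi_1x_{i_1}+\dots+\xi_bx_{i_b}$ over $\mathbb F_2$. The indices $i_t\in[n]$ and bits $\xi_t$ are uniform and independent. If some $i_t$ hits a coordinate where $x$ and $x'$ differ, then $\pi(x)+\pi(x')$ is uniform. Otherwise it is zero. Hence
$$\mathbb E\,(-1)^{\pi(x)+\pi(x')}=(1-\Delta(x,x'))^b.\tag{2}$$

### 3.2 Removing a rare event

The next lemma is in the spirit of [AH11].

**Lemma 4.** *Let $\mu$ be a product of $m$ finitely supported distributions, each of whose atoms has probability at least $\alpha$. If $\mu(\mathcal B)\le\frac12(1+m/\alpha)^{-D}$, then some distribution on $\operatorname{supp}(\mu)\setminus\mathcal B$ agrees with $\mu$ on every set of at most $D$ coordinates.*

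*Proof.* Let $\Pi$ be the orthogonal projection in $L_2(\mu)$ onto the span of the functions of at most $D$ coordinates. Its kernel is
$$\sum_{|I|\le D}\ \prod_{i\in I}\left(\frac{\mathbf 1[z_i=z_i']}{\mu_i(z_i)}-1\right),$$
which has absolute value at most $(1+m/\alpha)^D$. So the operator $Tf=\Pi(\mathbf 1_{\mathcal B}f)$ satisfies $\|Tf\|_\infty\le\frac12\|f\|_\infty$.

Put $f=\sum_{i\ge0}T^i\mathbf 1$. Then $f\ge0$, $\Pi f=f$, and $\Pi(\mathbf 1_{\mathcal B^c}f)=f-Tf=\mathbf 1$. Thus $\mathbf 1_{\mathcal B^c}f$ is the required density with respect to $\mu$. ∎

### 3.3 Structured pieces

Let $\mathcal K$ and $E$ be finite sets. A nonzero function $v:\mathcal K^E\to\mathbb R_{\ge0}$ is *structured with fixed set $I\subseteq E$* if, when $\kappa$ is drawn proportionally to $v$:

* $\kappa_I$ is constant;
* for every $J\subseteq E\setminus I$, each value of $\kappa_J$ has probability at most $(2/|\mathcal K|)^{|J|}$.

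The following is a form of the density-restoring partition of [GLMWZ16, GPW17].

**Lemma 5.** *Every $v\ge0$ is a sum of structured functions with fixed sets of size at most $6n$, plus a nonnegative remainder whose $L_1$ norm is at most $2^{1-3n}\|v\|_2$.*

*Proof.* Move the points where $v>2^{3n}\|v\|_2$ to the remainder. This costs at most $2^{-3n}\|v\|_2$. Call what is left $v'$.

While $\|v'\|_1>2^{-3n}\|v\|_2$, choose a maximal set $I$ for which some value $a$ has $\Pr_{\kappa\sim v'}[\kappa_I=a]\ge(2/|\mathcal K|)^{|I|}$. The empty set has this property, so $I$ exists. Split off $v'\cdot\mathbf 1[\kappa_I=a]$, which is structured by maximality. The same probability is at most $|\mathcal K|^{-|I|}\|v'\|_\infty/\|v'\|_1\le|\mathcal K|^{-|I|}2^{6n}$, so $|I|\le6n$.

The support shrinks at each step. When the process stops, move $v'$ to the remainder. ∎

## 4 Indistinguishable Distributions for Depth-3 Circuits

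Say that $g:\{0,1\}^m\to\{0,1\}$ is *$D$-hard* if there are distributions $\mu_0$ on $g^{-1}(0)$ and $\mu_1$ on $g^{-1}(1)$ that give the same expectation to every polynomial of degree less than $D$.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is a $k$ such that, for all large $m$, some AND of at most $m^k$ monotone width-$k$ DNFs on $m$ variables is $m^{1-\varepsilon}$-hard.*

We begin with the gadget. Its univariate part is a variant of the dual polynomial for OR [Špa08, BT17].

**Lemma 7.** *There is an integer $A\ge1$ with the following property. For every power of two $R$ and every integer $2\le t\le R$, there are distributions $\rho_0,\rho_1$ on $\mathbb Z_{\ge0}^R$ such that:*

1. *They agree on all polynomials of degree at most $t$.*
2. *Under $\rho_1$ all coordinates are nonzero, while under $\rho_0$ at most $t$ are.*
3. *Under each, the coordinate sum has mean at most $20R$ and never exceeds $R^A$, and every atom has probability at least $2^{-R^A}$.*

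*Proof.* Put $K=19R$ and take the nodes $1$, $K$, and $2Kj^2$ for $1\le j\le t$. For every polynomial $P$ of degree at most $t$, Lagrange interpolation gives
$$P(0)=\sum_zL_zP(z),\qquad L_z=\prod_{z'\ne z}\frac{z'}{z'-z}.$$
Here $L_1>0$, and
$$|L_K|=\frac1{K-1}\prod_{j\le t}\Big(1-\frac1{2j^2}\Big)^{-1}\le\frac{12}K.$$
For $z=2Kj^2$,
$$|L_z|=\frac1{z-1}\cdot\frac1{2j^2-1}\cdot\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le\frac4{zj^2}.$$
Hence $\sum_{z>1}z|L_z|\le19$.

Write $L=L^+-L^-$ as a difference of nonnegative measures with disjoint supports. The mass $|L^-|$ is at most $19/K=1/R$, and $|L^+|=1+|L^-|$. Let $\zeta=\frac1{R-1}-|L^-|$, and let $[z]$ denote a point mass at $z$. Then
$$\nu=\frac{R-1}R\big(L^++\zeta[1]\big),\qquad \nu'=(R-1)\big(L^-+\zeta[1]\big)$$
are distributions on the nodes. The distribution $\nu$ has mean at most $20$, and its moments up to degree $t$ equal those of $(1-\frac1R)[0]+\frac1R\nu'$.

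Let $\rho_1=\nu^{\otimes R}$. To sample $\rho_0$, identify the coordinates with $\mathbb F_R$ and draw a uniformly random monic polynomial of degree $t$. Give its roots independent values from $\nu'$, and set the other coordinates to zero. There are at most $t$ roots, and any $t$ coordinates are independent with law $(1-\frac1R)[0]+\frac1R\nu'$. This proves items 1 and 2 and the bound on the mean.

Finally, all nodes are at most $38R^3$, and all probabilities are rationals with $R^{O(1)}$ bits. ∎

**Lemma 8.** *Let $q\ge2$ and $R\ge2q$ be powers of two. Let $g$ be a $D$-hard AND of $T$ monotone width-$k$ DNFs on $m$ variables, where $D$ is a positive integer. Suppose $R^{3A+2}D\le m\le2^R$ and $q^\ell>mR$ for an integer $\ell$. Then there is an $(RD/q)$-hard AND of $R^\ell T$ monotone width-$\ell^2k$ DNFs on $21\ell qRm$ variables.*

*Proof.* Use Lemma 7 with $t=R/q$. We give a randomized encoding of $y\in\{0,1\}^m$.

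*Encoding.* Consider $z\sim\bigotimes_i\rho_{y_i}$. By Hoeffding's inequality, the sum of its entries exceeds $21Rm$ with probability at most
$$\exp(-2m/R^{2A})\le\exp(-2R^{A+2}D)\le\tfrac12\,2^{-3R^{A+1}D}\le\tfrac12\big(1+m2^{R^A}\big)^{-tD}.$$
By Lemma 4 we can eliminate this event without enlarging the support or changing the joint law of any $tD$ gadgets. Draw $z$ from the modified distribution.

Form a list of length $21Rm$ with $z_{i,a}$ copies of each label $(i,a)\in[m]\times[R]$, padded with blanks, and shuffle it uniformly. Write each entry as $\ell$ digits in base $q$, and each digit as a unit vector in $\{0,1\}^q$. This is the encoding.

*Moments.* A monomial of degree less than $tD$ in the encoding reads fewer than $tD$ entries of the list. Given $z$, the probability that these entries take prescribed values is a constant times a product of falling factorials of the label counts. The number of blanks is affine in $z$, so this probability is a polynomial in $z$ of degree less than $tD$.

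Each monomial of that polynomial has the same expectation as under $\bigotimes_i\rho_{y_i}$. Fewer than $D$ gadgets occur in it with degree above $t$, so its expectation depends on fewer than $D$ bits of $y$. The encodings of $\mu_0$ and $\mu_1$ therefore agree below degree $tD$.

*Decoding.* The event "label $(i,a)$ occurs" is a monotone width-$\ell$ DNF. For $\vec a\in[R]^\ell$, let $f_{i,\vec a}$ be the AND of these events for $(i,a_1),\dots,(i,a_\ell)$. It is a monotone width-$\ell^2$ DNF.

Fix an encoding of $y$. If $y_i=1$, then $f_{i,\vec a}=1$ for every $\vec a$. If $y_i=0$, then $f_{i,\vec a}=1$ for at most a $q^{-\ell}<1/m$ fraction of the tuples. So $(f_{i,\vec a})_i\ge y$ for all $\vec a$, with equality for some $\vec a$. Since $g$ is monotone,
$$\bigwedge_{\vec a}g(f_{1,\vec a},\dots,f_{m,\vec a})=g(y).$$
Expanding the terms of $g$ puts the left side in the required form. ∎

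*Proof of Theorem 6.* Fix an integer $c\ge4/\varepsilon$, and put $B=c(3A+2)$ and $\ell=(c+4)B$. Let $q$ be the largest power of two with $q^{(c+3)B}\le m$, and let $R=q^c$.

Start with the $1$-hard function $y_1$ on $R^{3A+2}=q^B$ variables, and apply Lemma 8 $B$ times. For large $q$, each step multiplies the number of variables by at most $q^{c+2}$ and the hardness by $q^{c-1}$. The ratio of variables to hardness only grows, and the number of variables stays at most $q^{(c+3)B}$. So the hypotheses of the lemma hold throughout.

The result has width $k=\ell^{2B}$, top fan-in $R^{\ell B}\le m^k$, and hardness $q^{(c-1)B}=\Omega_c(m^{1-4/(c+3)})$. This exceeds $m^{1-\varepsilon}$ for large $m$. Pad with unused variables. ∎

## 5 Warm-up: A Gap Theorem for Unrestricted Load

We prove Theorem 3. Let $\deg_\pm(g)$ be the least degree of a polynomial that strictly sign-represents $g$. By duality we consider only OR–AND–OR circuits. Consider the following statement.

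> $(*)$ For all $a\ge1$ and $\alpha>0$ and all large $m$, every depth-three circuit on $m$ variables, with at most $m^a$ gates and bottom fan-in at most $a\log m$, has $\deg_\pm\le\alpha m$.

### 5.1 If $(*)$ holds, then (A) holds

We use the width reduction of [Bsh96, KS04]. Let $F\in\mathcal C_{3,\gamma}$, take $a\ge\gamma$, and call a clause *wide* if it has more than $k=a\log n$ distinct literals.

If there are wide clauses, some literal $z$ occurs in at least a $k/2n$ fraction of them, and setting $z=1$ removes those. Let $P_0$ and $P_1$ sign-represent the restrictions $z=0$ and $z=1$. Then $P_0+KzP_1$ sign-represents $F$ for large $K$.

Thus the degree increases only along the branch that shrinks the number of wide clauses by a factor $1-k/2n$. When no wide clause remains, $(*)$ applies. Induction on the number of free variables gives
$$\deg_\pm(F)\le\alpha n+1+\frac{2n}k\ln(n^\gamma)\le(\alpha+2\gamma/a)n+1.$$
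Polynomial threshold functions of degree $D$ are learnable online in time $\mathrm{poly}\big(\binom n{\le D}\big)$ [MT94]. Taking $\alpha$ small and $a$ large proves (A).

### 5.2 If $(*)$ fails, then (B) holds

Fix $a,\alpha$ for which counterexamples $g$ exist for infinitely many $m$. By linear programming duality, there is $\phi:\{0,1\}^m\to\mathbb R$ with
$$\|\phi\|_1=1,\qquad(-1)^{g(y)+1}\phi(y)\ge0,\qquad\widehat\phi(J)=0\ \text{ for }|J|\le\alpha m.$$

For a large integer $b$, put $n=\lfloor\alpha bm/\ln b\rfloor\ge m$. Let $y(x)=(\pi_i(x)+\theta_i)_{i\le m}$, with independent probes $\pi_i$ of length $b$ and uniform bits $\theta_i$. Let $F(x)=g(y(x))$.

Consider a representation of a class containing all such $F$. For each $x$ the string $y(x)$ is uniform, so
$$1\le\mathbb E_{\pi,\theta}\big[w^F\cdot\mathbb E_x[\phi(y(x))\Phi(x)]\big].$$
By (2), writing $\Delta=\Delta(x,x')$,
$$\mathbb E_{\pi,\theta}[\phi(y(x))\phi(y(x'))]=\sum_J\widehat\phi(J)^2(1-\Delta)^{b|J|}\in\big[0,\ 2^m\exp(-\alpha bm\Delta)\big].$$
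Cauchy–Schwarz now gives
$$1\le M2^m\,\mathbb E_{x,x'}\exp(-\alpha bm\Delta)=M2^{m-n}\big(1+\exp(-\alpha bm/n)\big)^n\le M2^{m-n+2n/b}.$$
Hence $M\ge2^{n-O_\alpha(n\log b/b)}$.

For depth three, take $b=\lfloor\gamma/3a\rfloor$. Each clause of $g$ becomes a function of at most $ab\log m$ variables, which we write as a CNF. The circuit has at most $m^a+m^{a+ab}\le n^\gamma$ gates.

For depth four, take $b=\lceil\log m\rceil$ and write each $y_i(x)$ and its negation as a DNF. The circuit has $m^a+O(m^2)$ gates, and $\log b/b=O(\log\log n/\log n)$. This proves (B), and with it Theorem 3. ∎

## 6 The Lower Bound for Low-Load Separators

### 6.1 The hard circuits

Fix $\varepsilon$ and $d$, and let $m=\lfloor n^{1-\varepsilon/3}\rfloor$. Theorem 6, applied with $\varepsilon/3$, gives a constant $k$ and a $D$-hard function $g$ on $m$ bits with $D\ge n^{1-2\varepsilon/3}$. Let $\mu_0,\mu_1$ witness this. Assume $\gamma\ge100k$, and set
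$$N=n^2,\qquad h=\lceil4\log n\rceil,\qquad r=\Big\lfloor\frac{\gamma\log n}{2k}\Big\rfloor,\qquad b=r^{d-3},\qquad\delta=\frac{20\log n}{br}.$$
Then $\delta b\le1/2$ and $\delta=\Theta_{\varepsilon,d}(\beta)$.

A *test* consists of $r$ probes $\pi_1,\dots,\pi_r$ of length $b$ and vectors $a_1,\dots,a_r,\theta\in\mathbb F_2^h$. It *fires* on $x$ if $\sum_t\pi_t(x)a_t=\theta$. Let $\mathcal K$ be the set of all descriptions of tests.

Let $E=[m]\times[N]$, with *rows* $E_i=\{i\}\times[N]$. A *key* is a tuple $\kappa\in\mathcal K^E$. Define
$$F_\kappa(x)=g(y),\qquad\text{where }y_i=1\text{ iff some test in row }E_i\text{ fires on }x.$$

**Lemma 9.** *Every $F_\kappa$ lies in $\mathcal C_{d,\gamma}$.*

*Proof.* The function $g$ is an AND of at most $n^k$ DNFs, each with at most $n^k$ terms. A term is an OR over the choices of one test for each of its variables and of probe values that make those tests fire. Each choice is checked by an AND of conditions on probes. These three layers have at most $3n^{2k}(N2^r)^k\le3n^{4k+\gamma/2}$ gates.

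For $d=3$, each condition is a literal or a constant, and we are done. For $d\ge4$, compute each probe by a parity tree of fan-in $r$ and height $d-3$. Write its levels alternately as CNFs and DNFs, beginning with a CNF at the root, and merge adjacent layers of the same type. The total depth is $d$, and this adds $O(n^3rb2^r)\le n^{4+\gamma/2}$ gates. ∎

From now on, $x$ and $\kappa$ are independent and uniform. For $e\in E$ and $J\subseteq E$, define
$$Z_e=2^h\,\mathbf 1[\kappa_e\text{ fires on }x]-1,\qquad Z_J=\prod_{e\in J}Z_e,\qquad Y_J=\prod_{e\in J}(1+Z_e).$$
For each fixed $x$, the $Z_e$ are independent, have mean zero, and satisfy $\mathbb E|Z_e|\le2$. So $Y_J$ is a probability density. It plants firing tests at the positions in $J$.

**Lemma 10.** *The correlation $c(x,x')=\mathbb E_\kappa[Z_e(x)Z_e(x')]$ lies in $[0,2^h]$. If $\Delta(x,x')\ge\delta$, then $2c(x,x')\le n^{-2}$.*

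*Proof.* If all $r$ probes agree on $x$ and $x'$, the two sums $\sum_t\pi_t(\cdot)a_t$ are equal. Otherwise their difference is uniform. By (2),
$$c(x,x')=(2^h-1)\left(\frac{1+(1-\Delta(x,x'))^b}2\right)^r.$$
We have $(1-\delta)^b\le1-\delta b/2$. So for $\Delta(x,x')\ge\delta$, the correlation is at most $2n^4\exp(-\delta br/4)\le2n^{-3}$. ∎

### 6.2 A growth bound from the load

Fix a representation of $\mathcal C_{d,\gamma}$ with load $W$. Write
$$w_j(\kappa)=w_j^{F_\kappa},\qquad p(x,\kappa)=\sum_jw_j(\kappa)\Phi_j(x),\qquad\widehat p(J)=\mathbb E[pZ_J].$$
We measure how much a function $u$ on $\{0,1\}^n$ concentrates on close pairs by
$$\operatorname{cl}(u)=\Big(\mathbb E_{x,x'}\big[\,|u(x)u(x')|\cdot\mathbf 1[\Delta(x,x')<\delta]\,\big]\Big)^{1/2}.$$
Put
$$\Xi=\sum_j\|w_j\|_1\operatorname{cl}(\Phi_j),\qquad\Lambda_1=\sum_j\|w_j\|_1\|\Phi_j\|_2,\qquad\Lambda_2=\sum_j\|w_j\|_2\|\Phi_j\|_2.$$

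**Proposition 11.** *Let $\lambda=2/N$. If $\Lambda_2\le2^{2n}$, then*
$$\sum_{|J|\le2m}\lambda^{|J|}\,|\widehat p(J)|\le16W+2^{O(m\log n)}\big(\Xi+2^{-n}\big).$$

*Proof.* Apply Lemma 5 to the positive and negative parts of each $w_j$. This gives
$$p=p_{\rm err}+\sum_{\text{pieces}}u(x)v(\kappa),$$
where each $u$ is some $\pm\Phi_j$ and each $v$ is structured. Moreover,
$$\sum_{\text{pieces}}|u|v\le W\ \text{ pointwise},\qquad\sum_{\text{pieces}}\|v\|_1\operatorname{cl}(u)\le\Xi,\qquad\|p_{\rm err}\|_1\le2^{2-3n}\Lambda_2\le2^{2-n}.\tag{3}$$

Fix a piece, with fixed set $I$. For $J_0\subseteq I$, let $a(J_0)=\mathbb E[|u|vY_{J_0}]\ge0$. Set
$$\mathcal A=\sum_{J_0\subseteq I,\ |J_0|\le2m}\lambda^{|J_0|}a(J_0),\qquad\eta=2^{6hm}\|v\|_1\operatorname{cl}(u).$$

**Step 1: Decay outside the fixed set.** Let $J_0\subseteq I$ and $J_1\subseteq E\setminus I$, with $|J_0|+|J_1|\le6m$. We claim that
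$$\big|\mathbb E[uvY_{J_0}Z_{J_1}]\big|\le n^{-|J_1|}a(J_0)+\eta,\tag{4}$$
and that the same holds with $|u|$ in place of $u$.

On the support of $v$, the tests in $I$ are fixed. There $uY_{J_0}$ equals a function $u'$ of $x$ alone, with $|u'|\le2^{h|J_0|}|u|$ and $a(J_0)=\|v\|_1\|u'\|_1$. Let $G=\mathbb E_x[u'Z_{J_1}]$, which depends only on $\kappa_{J_1}$. The expectation in (4) equals $\|v\|_1\,\mathbb E_{\kappa\sim v}G$.

Since $v$ is structured,
$$(\mathbb E_{\kappa\sim v}G)^2\le2^{|J_1|}\,\mathbb E_\kappa G^2=\mathbb E_{x,x'}\big[u'(x)u'(x')\,(2c(x,x'))^{|J_1|}\big].$$
Separate the distant pairs from the close ones. By Lemma 10, the right side is at most
$$n^{-2|J_1|}\|u'\|_1^2+2^{(h+1)|J_1|+2h|J_0|}\operatorname{cl}(u)^2.$$
Taking square roots gives (4). The argument for $|u|$ is identical.

**Step 2: The coefficients of a piece are bounded by $\mathcal A$.** Write $Z_e=(1+Z_e)-1$ for $e\in I$. Then $Z_J$ is a sum of terms $\pm Y_{J_0}Z_{J\setminus I}$ over $J_0\subseteq J\cap I$. By (4),
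$$\sum_{|J|\le2m}\lambda^{|J|}\,|\mathbb E[uvZ_J]|\le(1+\lambda)^{|I|}(1+\lambda/n)^{|E|}\mathcal A+(1+2\lambda)^{|E|}\eta\le2\mathcal A+2^{6m}\eta.\tag{5}$$
The last step uses $\lambda|I|\le12/n$ and $\lambda|E|=2m=o(n)$.

**Step 3: The load bounds the sum of the $\mathcal A$'s.** For $|J|\le6m$, expand $Y_J=Y_{J\cap I}\sum_{J_1\subseteq J\setminus I}Z_{J_1}$. The term $J_1=\emptyset$ contributes $a(J\cap I)$ to $\mathbb E[|u|vY_J]$. Applying (4) to the other terms gives
$$\mathbb E[|u|vY_J]\ge\big(2-(1+1/n)^{6m}\big)a(J\cap I)-2^{6m}\eta\ge\tfrac12a(J\cap I)-2^{6m}\eta.$$
For every $J$, of any size, the left side is nonnegative.

Now let $\mathbf J$ contain each element of $E$ independently with probability $\lambda$. For each $J_0\subseteq I$ with $|J_0|\le2m$, consider the event that $\mathbf J\cap I=J_0$ and $|\mathbf J\setminus I|\le4m$. These events are disjoint. By independence and Markov's inequality, each has probability at least
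$$\tfrac12\lambda^{|J_0|}(1-\lambda)^{6n}\ge\tfrac14\lambda^{|J_0|}.$$
Therefore
$$\mathbb E_{\mathbf J}\,\mathbb E[|u|vY_{\mathbf J}]\ge\mathcal A/8-2^{6m}\eta.$$
Each $Y_J$ is a probability density, so by (3) the left side sums over all pieces to at most $W$. Hence
$$\sum_{\text{pieces}}\mathcal A\le8W+2^{O(m\log n)}\,\Xi.\tag{6}$$

Finally, $|Z_J|\le2^{2hm}$ for $|J|\le2m$. So $p_{\rm err}$ contributes at most $(1+\lambda)^{|E|}2^{2hm}2^{2-n}$ to the sum in the proposition. Adding (5) over all pieces and using (6) completes the proof. ∎

### 6.3 A correct separator concentrates on close pairs

**Proposition 12.** *If $W\le2^{n^{1-\varepsilon}}$ and $\Lambda_2\le2^{2n}$, then $\Xi\ge2^{-O(m\log n)}$.*

*Proof.* Let $\tau=1/(2^h-1)$. For $y\in\{0,1\}^m$, define
$$\Psi_y=\prod_{i:\,y_i=1}\Big(1+\frac1N\sum_{e\in E_i}Z_e\Big)\cdot\prod_{i:\,y_i=0}\ \prod_{e\in E_i}(1-\tau Z_e).$$
This is a probability density. It vanishes unless the rows containing a firing test are exactly those with $y_i=1$. So $F_\kappa(x)=g(y)$ on its support, and $Q(y)=\mathbb E[p\Psi_y]$ satisfies
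$$\mathbb E_{\mu_1}Q-\mathbb E_{\mu_0}Q\ge2.\tag{7}$$

Expand $\Psi_y=\sum_J\psi_y(J)Z_J$, so that $Q(y)=\sum_J\psi_y(J)\widehat p(J)$. The coefficient $\psi_y(J)$ depends only on the bits $y_i$ whose rows meet $J$. Also $|\psi_y(J)|\le N^{-|J|}$, since $\tau\le1/N$. We split the sum into three ranges.

* The terms with $|J|<D$ form a polynomial in $y$ of degree less than $D$. They contribute zero to (7).
* By Proposition 11, the terms with $D\le|J|\le2m$ have total absolute value at most $2^{-D}\big(16W+2^{O(m\log n)}(\Xi+2^{-n})\big)$.
* If $|J|>2m$ and $\psi_y(J)\ne0$, then $J$ has at most one element in each row with $y_i=1$. So it has more than $m$ elements in the other rows. Since $|p|\le W$, we have $|\widehat p(J)|\le2^{|J|}W$. Using $2\tau|E|\le1/12$, these terms have total absolute value at most
$$3^mW\sum_{j>m}(2\tau|E|)^j\le4^{-m}W.$$

Thus (7) implies
$$1\le2^{-D}\big(16W+2^{O(m\log n)}(\Xi+2^{-n})\big)+4^{-m}W.$$
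We have $\log W=o(D)$, $\log W=o(m)$ and $m\log n=o(n)$. So every term not involving $\Xi$ is $o(1)$, and the claim follows. ∎

### 6.4 Concluding the proof of Theorem 1

Let $\sigma_0=5\delta n$ if the representation is flat, and $\sigma_0=2H(\delta)n$ otherwise. For large enough $C$ we have $\sigma_0\le\sigma$. Suppose, for a contradiction, that either $M\le2^{n-\sigma_0}$, or $|\mathcal F|\le4^n$ and $S\le2^{n-\sigma_0}$.

In the first case, Cauchy–Schwarz gives $\Lambda_1\le\Lambda_2\le\sqrt M$.

In the second case, use the pointwise bound $\sum_j(w_j\Phi_j)^2\le W^2$. Cauchy–Schwarz over all features gives $\Lambda_2\le W\sqrt{|\mathcal F|}$. Applied to the nonzero weights of each key separately, it gives $\Lambda_1\le W\sqrt S$.

Since $W\ge1$, in both cases
$$\Lambda_2\le2^{2n},\qquad\Lambda_1\le W2^{(n-\sigma_0)/2}.$$

**Arbitrary features.** A Hamming ball of radius $\delta n$ has at most $2^{H(\delta)n}$ points. Using $2|u(x)u(x')|\le u(x)^2+u(x')^2$, we get $\operatorname{cl}(u)^2\le2^{(H(\delta)-1)n}\|u\|_2^2$. Hence
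$$\Xi\le2^{(H(\delta)-1)n/2}\Lambda_1\le W2^{-H(\delta)n/2}\le W2^{-\delta n/4}.$$

**Flat features.** Let $|u|$ be $c$ times the indicator of an affine subspace of dimension $t$. Some $t$ coordinates determine the points of this subspace. So the number of its points within distance $\delta n$ of a given one is at most
$$\sum_{i\le\delta n}\binom ti\le4^{\delta n}(5/4)^t\le2^{2\delta n+t/2}.$$
It follows that
$$\operatorname{cl}(u)^2\le c^2\,2^{3t/2-2n+2\delta n}=2^{2\delta n-n/2}\,\|u\|_1\|u\|_2.$$
Since $\sum_j\|w_j\|_1\|\Phi_j\|_1\le W$, Cauchy–Schwarz gives
$$\Xi\le2^{\delta n-n/4}\sqrt{W\Lambda_1}\le W2^{-\delta n/4}.$$

For either kind of feature, Proposition 12 now yields $\delta n=O(m\log n+\log W)=O(n^{1-\varepsilon/3}\log n)$. But $\delta\ge1/\mathrm{polylog}(n)$, which is a contradiction. ∎

*Proof of Corollary 2.* Item 1 combines Theorem 1 with (1).

For item 2, take the $3^n$ subcube indicators as features. For each target, choose an admissible vote with the fewest leaves. Its load is at most its number of trees, and its number of nonzero weights is at most its number of leaves. Apply the sparsity bound of Theorem 1.

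For item 3, consider a protocol of cost $c\le n$. By sampling the public coins, as in [New91], we obtain $T=\mathrm{poly}(n)\,4^{n^{1-\varepsilon}}$ deterministic protocols whose strict majority is correct on every input. Take Alice's sides of their leaf rectangles as features. Bob gives a feature weight $\pm1$, according to the leaf's output, if his input lies on his side of the rectangle. Otherwise he gives it weight zero.

This representation has load at most $T\le2^{n^{1-\varepsilon/2}}$ and at most $T2^c\le4^n$ features. Theorem 1, applied with $\varepsilon/2$, gives $c\ge n-\sigma-\log T$. ∎
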